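# Hedging Price Impact: What Information Is Worth When Derivatives Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an insider earns in the contingent-claim Kyle market of Keller and Tseng, and whether a derivative with almost no noise trading can change the answer. We assume finitely many signals and claims, and Gaussian noise. Let $F$ be the insider's profit under continuous trading. If the claims span the signals, one explicit randomized portfolio earns at least $0.3F$ in a single auction, however the market maker forms beliefs. With position limits absent or large, every equilibrium profit therefore lies between $0.3F$ and $F$, for all payoffs and priors. For a stock traded alone there is no such constant: the worst ratio of $F$ to equilibrium profit has exact order $(\log 1/\rho)^{1/4}$, where $\rho$ is the smallest prior probability. In a family of three-signal markets, one call option with arbitrarily little noise raises the share of private entropy revealed by prices from almost none to almost all. The results cover mixed equilibria, whose existence we prove under finite position limits and nondegenerate noise.

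## 1 Introduction

The value of private information determines how much of it is produced and how much uninformed investors pay to trade. Derivatives are usually thought to affect this value by giving an informed trader new things to bet on and new noise to hide in. On that view, a contract that noise traders ignore should hardly matter.

Keller and Tseng (2023) provide a natural setting in which to test this view. Their insider learns which of $K$ "stories" about the payoff distribution is true, and trades a full menu of Arrow–Debreu (AD) securities in one Kyle auction. Each security has its own noise intensity. We ask what the insider's information is worth in this market, and what the nearly noiseless securities contribute.

The answer rests on a third use of derivatives: they insure the insider against his own price impact. A market maker can move the stock price sharply only by putting weight on extreme stories. That same belief makes options expensive. An insider who sells the right options alongside his order is therefore compensated whenever that order executes badly.

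We identify this hedge in general. It is the dual variable of an optimal transport problem whose value $F$ is the insider's profit under continuous trading. When the hedge can be traded, it guarantees him $0.3F$ in a single auction (Theorem 4.1). This determines the profit in every equilibrium within a factor of $10/3$, provided position limits are absent or large (Theorem 4.2). The factor does not depend on the payoffs, the prior, the noise, or the number of claims. With $T$ auctions and no position limits, the guarantee is at least $(1-2/\sqrt{T+1})F$.

Without the hedge the conclusion fails, and for a single stock we find the exact order of the failure. With $K$ equally likely stories, nearly noiseless options can multiply the insider's profit by a factor of order $(\log K)^{1/4}$, and by no more (Theorems 5.1 and 5.2). The stock's noise traders pay the difference. In the extremal example, listing one call takes prices from revealing almost none of the private entropy to revealing almost all of it.

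**Related Literature.** In the linear Gaussian equilibria of Kyle (1985) and Caballé and Krishnan (1994), a single fully informed trader earns $F/2$. Monteiro and Tourky (2026) prove uniqueness in the scalar Gaussian model. Outside the Gaussian model, Kühn and Lorenz (2023) show that equilibria can require mixing. Keller and Tseng (2023, 2026) study a symmetric pure strategy through a reduction to a canonical game.[^1] We know of no earlier estimate of static equilibrium profit that is two-sided and uniform over distributions, dimensions and equilibria.

Back, Cocquemas, Ekren and Lioui (2021) identify the continuous-time profit with $F$, and each type's profit with the dual potential. Our step is to trade that potential as a security. In probability, $F$ is known as Fernique's functional (see Chu and Raginsky, 2026). Our upper bound by $F$ is not new: it follows the martingale argument of De Meyer (2010) and Gensbittel (2013).

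Our Gaussian randomization adapts the standard use of priors to bound minimax regret; see Joo (2025) for the related selection problem. Sonntag (2026) bounds profits across equilibria in single-asset dynamic models, in one case through a strategy that works against every pricing rule. Back (1993) and Biais and Hillion (1994) show that options which attract their own liquidity trades change the equilibrium. Our effect needs no such trades.

Section 2 works through a small example, and Section 3 sets up the model. Section 4 constructs the hedge. Section 5 compares a stock with and without options, and Section 6 concludes. Proofs are in the Appendix.

[^1]: We do not use this reduction. In their notation, substituting $\hat d=\mathbf L d$ into the objective $(e_k-\bar\pi_1)^T\mathbf L^2d$ leaves $(e_k-\bar\pi_1)^T\mathbf L\hat d$, so the payoff geometry does not drop out in general. We work with the original game.

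## 2 Basic Intuition

A stock pays $V\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$, and the insider knows $V$. The noise order in the stock is $N\sim\mathcal N(0,1)$. A straddle pays $|V|$ and has no noise traders. Whatever the market maker believes, the stock price $P$ and the straddle price $S$ satisfy $|P|\le S\le1$.

**The Bet.** Let $q$ be the upper quartile of the standard normal law. The insider privately draws a standard normal $G$ that exceeds $q$ exactly when $V=1$ and falls below $-q$ exactly when $V=-1$. Put $F=\mathbb E[GV]$. He buys $aG$ shares, whose expected payoff is $aF$.

Order flow is $aG+N=\sqrt{1+a^2}\,\xi$ with $\xi$ standard normal. Given order flow, his expected order is $h\xi$, where $h=a^2/\sqrt{1+a^2}$. He therefore pays $h\,\mathbb E[\xi P]$, which is large when the price reacts strongly to order flow.

**The Hedge.** Let him also sell $hq$ straddles, whatever his signal. His net bill becomes
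$$h\,\mathbb E[\xi P-qS]\le h\,\mathbb E(|\xi|-q)_+=h(F-q/2).$$
He owes $hq/2$ on the straddles in expectation, so his profit is at least $(a-h)F$. The best choice of $a$ gives $0.30028\ldots\times F$. The distribution of $V$ has canceled out of this fraction, and it does so in general.

## 3 General Model

There are $K$ stories with prior probabilities $\pi_k>0$, and $n$ claims. Under story $k$ the vector of expected payoffs is $v_k\in\mathbb R^n$. Write $V$ for the realized vector.

The risk-neutral insider observes the story and submits a possibly random order $W$ with finite mean. Orders lie in $[-R,R]^n$, where $R\le\infty$ is a position limit. The market maker sees $\omega=W+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of the story and of $W$. We allow $\Sigma$ to be singular.

A Borel pricing rule $P(\omega)$ is **coherent** if it takes values in the convex hull of $v_1,\dots,v_K$. Each quote then comes from some belief about the story, right or wrong.

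**Definition 1.** An **equilibrium** is an order $W$ and a coherent rule $P$ such that $P(\omega)=\mathbb E[V\mid\omega]$ and, under each story $k$, $W$ almost surely maximizes
$$\langle w,\;v_k-\mathbb E P(w+\varepsilon)\rangle$$
over feasible $w$. Its **profit** is $\Pi=\mathbb E\langle W,V-P(\omega)\rangle$.

We call the market **complete** if the $v_k$ are affinely independent. The finite-state Keller–Tseng market has $v_k=\eta(\cdot\mid s_k)$, the state distribution under story $k$, together with diagonal $\Sigma$ and $R=\infty$. It is complete in our sense exactly when these distributions are linearly independent, that is, when their information intensity matrix $\mathbf L$ is nonsingular.

**Proposition 3.1.** *If $R<\infty$ and $\Sigma$ is nonsingular, an equilibrium exists.*

We do not prove existence in the other cases. There, our equilibrium statements apply to whatever equilibria exist.

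**The Benchmark.** For a bounded random vector $Z$, let
$$\mathcal F(Z)=\max\mathbb E\langle G,Z\rangle,$$
where the maximum is over couplings of $Z$ with $G\sim\mathcal N(0,\Sigma)$. Put $F=\mathcal F(V)$. For nonsingular $\Sigma$, this is the equilibrium profit when the same total noise arrives as a Brownian motion and trading is continuous (Back et al., 2021, Theorem 3.2 and equation (3.11)). We use that fact only for interpretation.

## 4 Hedging Price Impact

### 4.1 The Hedge Portfolio

Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$F=\min_{\psi\in\mathbb R^K}\Big\{\mathbb E\max_k\big(\langle\varepsilon,v_k\rangle-\psi_k\big)+\sum_k\pi_k\psi_k\Big\},\tag{1}$$
and the minimum is attained. Adding a constant to $\psi$ does not change the objective.

**Definition 2.** A **hedge** is a portfolio $z\in\mathbb R^n$ such that $\psi_k=\langle z,v_k\rangle$ minimizes (1). Equivalently,
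$$\mathbb E\max_k\langle\varepsilon-z,v_k\rangle=F-\langle z,\mathbb EV\rangle.\tag{2}$$

Every complete market has a hedge, because every $\psi$ is then spanned up to a constant.

**Options Formulation.** Consider one stock with unit noise, whose payoff $v_1<\dots<v_K$ is known to the insider. Let $\Phi$ be the standard normal distribution function and $q_k=\Phi^{-1}(\pi_1+\dots+\pi_k)$. A minimizer of (1) is
$$\psi(v)=q_1v+\sum_{k=2}^{K-1}(q_k-q_{k-1})(v-v_k)_+,$$
since index $k$ then attains the inner maximum with probability $\pi_k$. The hedge is thus a stock position plus a strip of calls with positive weights. In the limit of a normal payoff it is a variance swap.

### 4.2 The Guarantee

Let $a>0$ solve $a^4+a^2=1$, and put
$$\kappa=a-a^3=\Big(\tfrac{\sqrt5-1}{2}\Big)^{5/2}=0.30028\ldots$$
Let $G$ be coupled with $V$ so that $\mathbb E\langle G,V\rangle=F$. The insider can draw $G$ privately after seeing his story.

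**Theorem 4.1** (Universal guarantee).

*(i) If the market has a hedge $z$, the order*
$$W=aG-a^3z$$
*earns at least $\kappa F$ in expectation against every coherent pricing rule.*

*(ii) For every $\kappa'>\kappa$ there are a market with a hedge and a coherent rule against which every strategy earns less than $\kappa'F$.*

The short position $a^3z$ is the same under every story. It carries no information, so it needs no noise to hide in. An equilibrium strategy need not have this form, but it must earn at least as much.

**Theorem 4.2** (Value of information).

*(i) In every equilibrium of every market, $\Pi=\mathbb E\langle\varepsilon,P(\omega)\rangle\le\mathcal F(P(\omega))\le F$.*

*(ii) Suppose the market is complete, or more generally has a hedge. There is $R_0<\infty$, depending on the market, such that every equilibrium with $R_0\le R\le\infty$ satisfies*
$$0.3\,F\le\Pi\le\mathcal F(P(\omega))\le F.$$

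The convex program (1) therefore gives the noise traders' expected loss within a factor of $10/3$, without solving for equilibrium. The theorem also bounds informativeness. If information is measured by its continuous-trading value $\mathcal F$, equilibrium prices carry at least 30 percent of what the insider knows.

**Corollary 4.3** (One derivative suffices). *Take any market, with benchmark $F$ and a minimizer $\psi$ of (1). List one more claim, with expected payoff $\psi_k$ under story $k$ and independent noise of standard deviation $\sigma\ge0$. For $R$ infinite or sufficiently large, uniformly in $\sigma$, every equilibrium of the enlarged market satisfies*
$$0.3\,F\le\Pi\le F+\sigma\,\mathrm{sd}_\pi(\psi).$$

### 4.3 Repeated Auctions

Now let there be $T$ auctions without position limits, with independent noise orders $\varepsilon_t\sim\mathcal N(0,\Sigma/T)$. The insider observes past order flow. The price $P_t$ is a coherent function of $\omega_1,\dots,\omega_t$. In equilibrium, each $P_t$ is the conditional expectation of $V$, and the insider's integrable orders maximize his expected total profit.

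**Theorem 4.4.** *If the market has a hedge, one strategy earns at least $(1-2/\sqrt{T+1})F$ against every coherent rule. Any equilibrium therefore satisfies*
$$\Big(1-\frac2{\sqrt{T+1}}\Big)F\le\Pi\le\mathcal F(P_T)\le F.$$

The strategy releases $G$ gradually and sells a delta-hedged amount of $z$ at each auction. The number of auctions needed to approach the continuous-time profit is thus bounded independently of the market.

## 5 Price Discovery With and Without Options

We return to a single auction and remove the hedge. In this section the stock has unit noise, and $F$ is the benchmark for the stock alone.

### 5.1 A Stock Alone

**Theorem 5.1.** *Suppose a single stock is traded and every story has probability at least $\rho\in(0,\frac13]$. If $2+\sqrt{\log(1/\rho)}\le R\le\infty$, every equilibrium satisfies*
$$F\le C\,\big(\log(1/\rho)\big)^{1/4}\,\Pi,$$
*where $C$ is an absolute constant.*

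By Theorem 4.2(i), listing any fixed set of derivatives leaves profit at most $F+o(1)$ as their noise vanishes. Theorem 5.1 therefore caps the factor by which such derivatives can raise profit. The next result shows that this cap has the right order.

### 5.2 One Call Option

Consider three stories: no news, a rare takeover, and a far rarer jackpot. The stock pays
$$V=\begin{cases}0&\text{with probability }1-\delta-\rho,\\ 1&\text{with probability }\delta=e^{-L},\\ 1+M&\text{with probability }\rho=e^{-b^2},\end{cases}\qquad 100L\le b\le101L,\quad M=\frac{\delta}{50\rho b}.$$
Write $H$ for entropy and $I$ for mutual information. As $L\to\infty$, we have $F\sim\delta\sqrt{2L}$ and $H(V)\sim\delta L$. The jackpot contributes a vanishing share of each.

**Theorem 5.2.** *Let $b\le R\le\infty$. The following hold as $L\to\infty$, uniformly over $R$ and over equilibria.*

*(i) If the stock trades alone, then*
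$$\frac{\Pi}{F}=O\big((\log1/\rho)^{-1/4}\big),\qquad \frac{I(V;P(\omega))}{H(V)}\to0.$$

*(ii) If a call struck at $1$ also trades, with independent noise of standard deviation $\sigma$, then uniformly in $\sigma\in[0,1]$,*
$$\frac{\Pi}{F}\to1,\qquad \frac{I(V;P(\omega))}{H(V)}\to1.$$

**Intuition.** Without the call, the jackpot type hides behind the takeover type. The market maker responds with enormous prices after very large order flow. The takeover type occasionally pays those prices because of noise, and this risk keeps his typical order bounded. A bounded order reveals little about so rare an event.

With the call, he can sell the part of the payoff above $1$ and recover the cost of each price spike. He can then profitably buy nearly $\sqrt{2L}$ shares.

The example also fits a uniform prior on $K$ stories. Take $\rho=1/K$, choose $\delta$ to be a multiple of $1/K$, and let several stories share a payoff. This gives the order $(\log K)^{1/4}$ stated in the introduction. Part (ii) also shows that the upper constant $1$ in Theorem 4.2 cannot be lowered for complete markets. The example is an asymptotic construction and is not meant as a calibration.

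## 6 Conclusion

When claims span the insider's possible signals, he can sell his exposure to price impact. His information is then worth a universal fraction of its continuous-time value. A contract's noise volume is therefore no measure of its importance: one with almost none can change both the losses of stock investors and the content of prices.

Two questions remain open. The constant $\kappa$ is optimal as a guarantee across markets with a hedge, but we do not know the best constant for equilibria of complete markets. We also do not know the analogue of Theorem 5.1 for incomplete markets with several assets.

## A Appendix

### A.1 Proof of Proposition 3.1

A strategy is a $K$-tuple of probability measures on $[-R,R]^n$. These tuples form a convex set that is compact in the weak topology. The noise density is positive and continuous, so the Bayesian price at each order flow is continuous in the conjectured strategy. By dominated convergence, each story's profit is jointly continuous in the order and the conjecture.

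The mixed best-reply correspondence thus has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

### A.2 Proof of Theorem 4.1

(i) Put $\xi=a(aG+\varepsilon)$. Since $a^2(1+a^2)=1$, we have $\xi\sim\mathcal N(0,\Sigma)$ and $\mathbb E[G\mid\xi]=a^2\xi$. Observing $\omega$ is equivalent to observing $\xi$, so $\mathbb E[W\mid\omega]=a^3(\xi-z)$. Coherence and (2) give
$$\mathbb E\langle W,P(\omega)\rangle=a^3\,\mathbb E\langle\xi-z,P(\omega)\rangle\le a^3\,\mathbb E\max_k\langle\xi-z,v_k\rangle=a^3\big(F-\langle z,\mathbb EV\rangle\big).$$
The expected payoff is $\mathbb E\langle W,V\rangle=aF-a^3\langle z,\mathbb EV\rangle$. Subtracting leaves at least $(a-a^3)F$.

(ii) Let $\Sigma=I_n$, and let $\{v_k\}$ be a finite $(1/n)$-net of the unit sphere. Let $P(y)$ be a point of the net nearest to $y/|y|$, so that it maximizes $\langle y,v_k\rangle$. Take the prior to be the law of $P(\varepsilon)$. Then $F=\mathbb E\max_k\langle\varepsilon,v_k\rangle\sim\sqrt n$, and $z=0$ is a hedge.

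Under any story, an order $w\ne0$ earns at most $\mathbb E\langle w,P(w)-P(w+\varepsilon)\rangle$. Suppose first that $|w|\ge10\sqrt n$. Since $\langle w+\varepsilon,P(w)-P(w+\varepsilon)\rangle\le0$, the profit is at most
$$\mathbb E\langle\varepsilon,P(w+\varepsilon)-P(w)\rangle\le\mathbb E\Big[|\varepsilon|\Big(\frac{2|\varepsilon|}{|w|}+\frac2n\Big)\Big]\le(0.2+o(1))\sqrt n.$$
If instead $|w|=t\sqrt n$ with $t\le10$, the law of large numbers bounds the profit by
$$\Big(t-\frac{t^2}{\sqrt{1+t^2}}+o(1)\Big)\sqrt n,$$
uniformly in $t$. The derivative of $t-t^2/\sqrt{1+t^2}$ has the sign of $1-t^2-t^4$, so the maximum of this function is $\kappa$. Now let $n\to\infty$. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

Bayesian pricing gives $\mathbb E\langle\omega,V-P\rangle=0$, and independence gives $\mathbb E\langle\varepsilon,V\rangle=0$. Hence $\Pi=\mathbb E\langle\varepsilon,P\rangle\le\mathcal F(P)$.

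Given any coupling of $P$ with a Gaussian $G'\sim\mathcal N(0,\Sigma)$, draw $V$ from its conditional law given $P$, conditionally independently of $G'$. Since $\mathbb E[V\mid P]=P$, we get $\mathbb E\langle G',P\rangle=\mathbb E\langle G',V\rangle\le F$. This proves (i).

For (ii), we may assume $F>0$. Replace the order of Theorem 4.1 by $0$ whenever it is infeasible. Against any coherent rule, this loses at most
$$\max_{k,l}|v_k-v_l|\cdot\mathbb E\big[|W|;\,W\notin[-R,R]^n\big].$$
For large $R$ the loss is below $(\kappa-0.3)F$. An equilibrium strategy earns at least as much as this one.

For the corollary, first set $\sigma=0$. The enlarged market has benchmark $F$, and one unit of the new claim is a hedge. For $\sigma>0$, averaging a coherent rule over the new noise yields another coherent rule, so the same order has the same guarantee. Finally, Cauchy–Schwarz bounds the enlarged benchmark by $F+\sigma\,\mathrm{sd}_\pi(\psi)$. ∎

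### A.4 Proof of Theorem 4.4

*Lower bound.* At auction $t$, put
$$j=T+1-t,\qquad s_t=\frac{j+1}{T+1},\qquad \beta_t=(jTs_t)^{-1/2},\qquad \lambda_t=\frac{\beta_t}{\sqrt{j+1}}.$$
Starting from $m_1=0$, define $u_t=\beta_t(G-m_t)+\varepsilon_t$ and $m_{t+1}=\mathbb E[G\mid u_1,\dots,u_t]$. By induction, Gaussian regression gives three facts:

- $G-m_t$ is independent of $u_1,\dots,u_{t-1}$ and has covariance $s_t\Sigma$.
- $u_t$ is independent of $u_1,\dots,u_{t-1}$ and has covariance $(j+1)\beta_t^2s_t\Sigma$.
- $\mathbb E[\beta_t(G-m_t)\mid u_1,\dots,u_t]=u_t/(j+1)$.

Moreover, $m_t$ equals $(1-s_t)G$ plus a linear combination of past noise orders.

The insider submits
$$W_t=\beta_t(G-m_t)+\lambda_t(m_t-z).$$
The order flows and the $u_t$ generate the same filtration, so this is feasible. We have
$$\mathbb E[W_t\mid\omega_1,\dots,\omega_t]=\lambda_t(\xi_t-z),\qquad \xi_t=m_t+\frac{u_t}{\beta_t\sqrt{j+1}}\sim\mathcal N(0,\Sigma).$$
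By (2), the expected cost of $W_t$ is at most $\lambda_t(F-\langle z,\mathbb EV\rangle)$. Its expected payoff is $\beta_ts_tF+\lambda_t(1-s_t)F-\lambda_t\langle z,\mathbb EV\rangle$. Total profit is therefore at least
$$F\sum_t(\beta_t-\lambda_t)s_t=\frac{F}{\sqrt{T(T+1)}}\sum_{j=1}^T\Big(\sqrt{1+\tfrac1j}-\tfrac1{\sqrt j}\Big)\ge\Big(1-\frac2{\sqrt{T+1}}\Big)F.$$

*Upper bound.* As in A.3, $\Pi=\sum_t\mathbb E\langle\varepsilon_t,P_t\rangle$. On a new probability space, draw the pairs $(\varepsilon_t,\omega_t)$ successively from their equilibrium conditional laws given only past order flow. This preserves each summand and the law of the order flows.

In the joint filtration on the new space, $P_t$ is a martingale, and each $\varepsilon_t$ is $\mathcal N(0,\Sigma/T)$ and independent of the past. Hence
$$\Pi=\mathbb E\Big\langle\sum_t\varepsilon_t,P_T\Big\rangle\le\mathcal F(P_T)\le F.\qquad∎$$

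### A.5 Single-Stock Preliminaries

Let $N$ be the stock's noise order and $\gamma$ its density. For bounded $g$, put $\bar g(w)=\mathbb Eg(w+N)$, so that $\bar g'(w)=\mathbb E[Ng(w+N)]$. If $0\le g\le1$, then
$$|\bar g'|\le0.4,\qquad \bar g(w+t)\le\bar g(w)^{1/2}e^{t^2/2},\tag{A.1}$$
where the second bound is Cauchy–Schwarz.

If $\chi\in[0,1]$ is a random variable with mean $\mu>0$, then
$$(\mathbb E[N\chi])^2\le2\mu\,\mathbb E[\chi\log(\chi/\mu)]\le2\mu^2\log(1/\mu).\tag{A.2}$$
To see this, optimize over $t$ in the entropy inequality $t\,\mathbb E[N\chi/\mu]\le\mathbb E[(\chi/\mu)\log(\chi/\mu)]+t^2/2$.

Fix an equilibrium of a single-stock market. An *order of type $v$* is a maximizer of $w(v-\bar P(w))$, and $U(v)\ge0$ is the maximum.

**Lemma A.1.**

*(a) Orders are nondecreasing in type. For nondecreasing $g$, the function $\mathbb E[g(V)\mid\omega=y]$ has derivative*
$$\tfrac12\,\mathbb E_y\big[(W-W')(g(V)-g(V'))\big]\ge0,$$
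*where $(V,W)$ and $(V',W')$ are independent draws from the posterior at $y$.*

*(b) $\Pi=\mathbb E\bar P'(W)$.*

*(c) Every order $w$ of type $v$ satisfies $|w|\bar P'(w)\le|v-\bar P(w)|$, with equality if $|w|<R$.*

*Proof.* Adding the optimality inequalities of two types gives $(w-w')(v-v')\ge0$. Differentiating Bayes' formula gives the posterior covariance in (a). Part (b) is Theorem 4.2(i). Part (c) is the first-order condition, which is one-sided at $\pm R$. ∎

### A.6 Proof of Theorem 5.1

*Step 1: A first-moment bound.* For an order $w$ of type $v$, put $\ell=U(v)+\bar P'(w)$. By Lemma A.1(b), $\mathbb E\ell=2\Pi$. We claim that some $x\in[-2,2]$ satisfies
$$\bar P'(x)\le\ell,\qquad |v-\bar P(x)|\le2\ell.$$
If $|w|\le2$, take $x=w$ and use Lemma A.1(c). If $w>2$, then
$$v-U(v)\le\bar P(1)\le\bar P(2)\le\bar P(w)\le v,$$
and the mean value theorem gives a suitable $x\in[1,2]$. The case $w<-2$ is symmetric.

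Fix a type and order whose $\ell$, denoted $\ell_0$, is at most $2\Pi$. Let $x_0$ be the associated point, and shift all values so that $\bar P(x_0)=0$. The function
$$e^{x^2/2}\bar P'(x)=\int e^{xy}\gamma(y)\,dP(y)$$
is convex. Hence $\bar P'\le e^2\max(\ell,\ell_0)$ between $x$ and $x_0$. It follows that $|v|\le2\ell+4e^2(\ell+\ell_0)$, and so $\mathbb E|V|\le125\,\Pi$.

If $\Pi=0$, then $F=0$. Otherwise rescale values so that $\Pi=1$.

*Step 2: Growth of prices.* Put $b=\sqrt{\log(1/\rho)}\ge1$. Step 1 gives $|V|\le125/\rho$, so $dP$ has total mass at most $250/\rho$. For $|t|\le b$, split the integral
$$\bar P'(x_0+t)=\int\gamma(y-x_0-t)\,dP(y)$$
at $|y-x_0|=3b$. This gives
$$\bar P'(x_0+t)\le e^{3b|t|}\bar P'(x_0)+\frac{250}{\rho}\gamma(2b)\le102\,e^{3b|t|}.$$
Integrating, $|\bar P(x_0+t)|\le34\,e^{3b|t|}$.

For a type with $|v|\ge68$, take $t=\frac1{3b}\log(|v|/68)\le b$. The feasible order $x_0+t\,\mathrm{sgn}(v)$ has an expected price of at most $|v|/2$ in absolute value. Thus $U(v)\ge t|v|/2-3|v|$, and
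$$\mathbb E\big[|V|\log_+(|V|/68)\big]\le6b\,(1+3\cdot125).$$

*Step 3: Interpolation.* For all real $g$ and $v$,
$$|gv|\le2|v|\sqrt{\log_+(|v|/68)}+68|g|e^{g^2/4},$$
as one sees by comparing $|v|$ with $68e^{g^2/4}$. Take expectations under the optimal coupling and apply Cauchy–Schwarz:
$$F\le2\sqrt{\mathbb E|V|\cdot\mathbb E[|V|\log_+(|V|/68)]}+68\,\mathbb E\big[|G|e^{G^2/4}\big]\le C\sqrt b.\qquad∎$$

### A.7 Proof of Theorem 5.2

Number the types $0,1,2$ in increasing order of payoff. Write $U_k$ for their profits and $\mathbb E_k$ for expectation given type $k$. Let $p$ and $r$ be the market maker's probabilities of $\{V\ge1\}$ and $\{V>1\}$. The stock price is $p+Mr$.

Inequality (A.2) gives $F\le(1+o(1))\delta\sqrt{2L}+\sqrt2M\rho b$. The monotone coupling gives $F\ge\gamma(\Phi^{-1}(\delta))$. Hence $F\sim\delta\sqrt{2L}$. Throughout, $L$ is large.

**Part (i).** Since $L\asymp\sqrt{\log(1/\rho)}$, it suffices to show that $\Pi=O(\delta)$ and $I(V;\omega)=O(\delta)$. Both $p$ and $r$ are nondecreasing by Lemma A.1. Bayes' rule and (A.2) give
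$$\mathbb E\bar r(W)=\rho,\qquad \mathbb E\bar r'(W)=\mathbb E[Nr(\omega)]\le\sqrt2\rho b.\tag{A.3}$$
Consequently,
$$\mathbb E_1[M\bar r(W)]\le\frac1{50b},\qquad \mathbb E_1[M\bar r'(W)]\le\frac{\sqrt2}{50}.\tag{A.4}$$

*Step 1: Type 1 buys at least half a share.* Type 0 can sell one share, so $\bar p(-1)\le U_0\le2F\to0$. By (A.1),
$$\bar p(w)\to0\quad\text{for each fixed }w.\tag{A.5}$$
By (A.4) and Markov's inequality, type 1 has an order $w$ with $M\bar r(w)\le1/b$ and $M\bar r'(w)\le0.1$.

Suppose $w<1$. Then $\bar P(w)=o(1)$, and $w\ge0$ because profit is nonnegative. The first-order condition would give $1-o(1)=w\bar P'(w)\le0.5$, which is impossible.

Hence $w\ge1$, so $\bar P(1)=o(1)$ and $U_1\ge\frac12$. Selling is then unprofitable for type 1, and each of its orders satisfies
$$w\ge w(1-\bar p(w))\ge U_1\ge\tfrac12.\tag{A.6}$$
Type 2's orders are at least as large. Type 0's orders are nonpositive because prices are positive.

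*Step 2: Type 0 earns $O(\delta)$.* For $y\le0$ we have $p(y)\le2\bar p(0)\le\frac12$. In Lemma A.1(a), keep only the pairs in which exactly one draw is of type 0. This gives $P'\ge\frac12P(1-p)\ge P/4$ on $(-\infty,0]$.

Fix $w\le0$ and put $\Delta=P(w+N)-P(w)$. Then $N\Delta\ge0$, and $P(w-1)\le e^{-1/4}P(w)$. Use the latter on $\{N<-1\}$, and Chebyshev's association inequality on $\{N>0\}$:
$$\bar P'(w)=\mathbb E[N\Delta]\ge(1-e^{-1/4})\gamma(1)P(w)+\sqrt{2/\pi}\;\mathbb E[\Delta;N>0]\ge\frac{\bar P(w)}{20}.$$
By Lemma A.1(c), type 0's orders lie in $[-20,0]$. Its contribution to $\Pi$ is therefore at most $20\,\mathbb E\bar P(W)=20\,\mathbb EV=O(\delta)$.

*Step 3: Large order flow rules out type 0.* By (A.6), and splitting according to whether $\omega\le W/2$,
$$\begin{aligned}\tfrac12\Pr(V=1,W>L)&\le\mathbb E[W(1-p(\omega));\,V=1,W>L]\\&\le\sup_{w>L}w\Phi(-w/2)+\mathbb E[2\omega;\,\omega>L/2,V=0].\end{aligned}$$
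On $\{V=0\}$ we have $\omega\le N$, so the right side is $O(e^{-L^2/8})=o(\delta)$. Type 1 thus orders in $[\frac12,L]$ with probability at least $\frac12$.

For $y\ge4L$, the posterior odds of type 0 against type 1 therefore satisfy
$$\frac{1-p(y)}{p(y)-r(y)}\le\frac{2\gamma(y)}{\delta\,\gamma(y-\frac12)}\le3e^{-y/4}\le1.\tag{A.7}$$
For $w\ge8L$ this implies
$$w(1-\bar p(w))\le w\Phi(-w/2)+3we^{-w/8}=o(1).$$
By (A.6), every order of type 1 is below $8L$.

*Step 4: Type 2 makes the price schedule steep.* Type 1's orders are positive, so $\bar r(0)\le\rho/\delta$. Then (A.1) gives $\bar r(b/2)\to0$. Ordering $b/2$ shares shows that
$$u:=U_2/(M+1)\ge b/3\ge33L.$$
Since $p\ge r$, every order of type 2 satisfies $w(1-\bar r(w))\ge u$.

Put $D=\mathbb E[r'(\omega);\,\omega\ge4L]$. Lemma A.1(a) and Step 3 give
$$r'(y)\ge(1-r(y))\,\mathbb E_y[(W-8L)\mathbf 1_{V>1}].$$
Therefore
$$\begin{aligned}D&\ge\rho\,\mathbb E_2\big[(W-8L)(1-r(\omega));\,\omega\ge4L\big]\\&\ge\rho\Big(u-8L-\sup_{w\ge33L}w\Phi(4L-w)\Big)\ge\frac{\rho u}2\ge\frac{\rho b}6.\end{aligned}\tag{A.8}$$
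By (A.3), $D\le\sqrt2\rho b$. Hence $u\le3b$ and $\rho U_2=O(\delta)$.

*Step 5: Type 1 bears that slope.* By Lemma A.1(c) and (A.6), every order of type 1 satisfies
$$M\bar r'(w)\le\bar P'(w)\le1/w\le1/U_1.$$
By (A.7), $1\le2(p-r)+r$ on $[4L,\infty)$. Thus
$$D\le2\delta\,\mathbb E_1\bar r'(W)+\rho\,\mathbb E_2\bar r'(W)\le\frac{2\delta}{MU_1}+\rho=\frac{100\rho b}{U_1}+\rho.$$
Comparing with (A.8) gives $U_1\le650$. Together with Steps 2 and 4, this proves $\Pi=O(\delta)$.

*Step 6: Information.* Suppose an order $w>2000$ of type 1 had $M\bar r(w)\le\frac12$. By (A.5), ordering $2000$ shares would then earn at least $1000-o(1)>650$, a contradiction.

Let $B=\{W>2000\}$. By (A.4) and Markov's inequality, $\Pr(B)\le\delta/(25b)+\rho\le\delta/b$. Since $b\asymp L$, this gives $H(\mathbf 1_B)=O(\delta)$.

Off $B$, only types 0 and 1 occur, and their orders lie in $[-20,2000]$. By convexity, the relative entropy of type 1's conditional order-flow law with respect to type 0's is at most $2020^2/2$. Mutual information is at most the average relative entropy with respect to any fixed reference law. Taking type 0's law as the reference,
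$$I(V;\omega)\le H(\mathbf 1_B)+\Pr(B)\log3+\tfrac12\,2020^2\,\delta=O(\delta).$$

**Part (ii).** The call has price $Mr$. Put $\mu=\delta+\rho$ and $m=\sqrt{2L}-L^{1/4}$. Let the insider buy $X=m\mathbf 1_{V\ge1}-1$ shares and sell $m-1$ calls. His realized profit is
$$X(\mathbf 1_{V\ge1}-p)+mMr\,\mathbf 1_{V=0}\ge X(\mathbf 1_{V\ge1}-p).$$
The call's order flow is independent of the story and of the stock's order flow. Let $\tilde p(y)\in[0,1]$ be the average of $p$ over the call's noise when the stock's order flow is $y-1$. Then
$$\mathbb E[Xp]=\int\big[(m-1)\mu\,\gamma(y-m)-(1-\mu)\gamma(y)\big]\tilde p(y)\,dy.$$
Keeping only the region where the bracket is positive gives
$$\mathbb E[Xp]\le(m-1)\mu\,\Pr\Big(mN>\log\frac{1-\mu}{(m-1)\mu}-\frac{m^2}2\Big).$$
The threshold is asymptotic to $\sqrt2L^{3/4}$, so the probability tends to zero. This strategy thus earns at least $(1-o(1))\delta\sqrt{2L}$, and so does any equilibrium strategy.

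Now consider an equilibrium, and let $\sigma N'$ be the call's noise order. Theorem 4.2(i) gives
$$\Pi=\mathbb E[Np]+M\,\mathbb E[Nr]+\sigma M\,\mathbb E[N'r].$$
By (A.2), the last two terms are $O(\delta)$ and the first is at most $(1+o(1))\delta\sqrt{2L}$. Hence $\Pi\sim F$ and $\mathbb E[Np]\sim\delta\sqrt{2L}$.

Finally, $p$ is the stock price minus the call price, so
$$I(V;P(\omega))\ge I(\mathbf 1_{V\ge1};p)=\mathbb E\Big[p\log\frac p\mu\Big]+\mathbb E\Big[(1-p)\log\frac{1-p}{1-\mu}\Big].$$
The second term is nonnegative by Jensen's inequality. By (A.2), the first is at least $(\mathbb E[Np])^2/(2\mu)\sim\delta L\sim H(V)$. ∎
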